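# Gating Meets Persistence: The Action Gap of Adaptive Persistent Advantage Learning Is Uncomputable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Advantage learning (AL) with scaling factor α multiplies every action gap by 1/(1−α). Occam's Razor-based AL (ORAL) gates the advantage term with a clipping or Sigmoid function, and the same gates turn persistent AL (PAL) into PAL-clip and PAL-Sigmoid. We ask which action gap these last two operators produce, and prove that no algorithm can tell. For all rational hyperparameters, PAL-clip started from the zero table simulates a universal counter machine in a two-action Markov decision process (MDP). It is undecidable, even with a halting oracle, whether a given gap is not increased at all or is increased by almost the full factor 1/(1−α). If small errors are allowed in every update, the problem remains PSPACE-hard. Smoothing does not remove the phenomenon: below an explicit temperature, the gap of PAL-Sigmoid is uncomputable in one fixed MDP. This covers three of its twelve published settings. For both operators, convergence of a given Q value is also undecidable.**

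***Index Terms*—Action gap increasing, counter machines, persistent advantage learning (PAL), reinforcement learning (RL), undecidability.**

## I. Introduction

VALUE-BASED reinforcement learning (RL) selects actions by comparing estimated Q values, so its tolerance of estimation errors depends on the action gap [5]. Advantage learning (AL) enlarges this gap and preserves the optimal state values [2]. Its effect is known exactly: each gap is multiplied by $1/(1-\alpha)$ [3].

Zhang et al. [1] recently proposed ORAL, which applies the advantage term only to actions whose values are close to the maximum. They bound its gap between those of the Bellman and AL operators and give conditions for convergence. They also insert their gates into persistent AL (PAL). The resulting PAL-Sigmoid has the best average rank in their MinAtar comparison, but their convergence analysis does not cover the persistent operators.

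In this article, we ask: *what action gap do PAL-clip and PAL-Sigmoid produce?* The gate can turn a large gap into a small one, and persistence passes gaps between states. We show that these two mechanisms suffice for arbitrary computation. Our contributions are as follows.

First, the elementary bounds on the gap of PAL-clip differ by the factor $1/(1-\alpha)$, and we prove that no algorithm guarantees a smaller factor. This holds for all rational hyperparameters, with two actions, a bounded number of states, and zero initialization.

Second, hardness does not depend on exact arithmetic. The same approximation problem is PSPACE-hard under arbitrary update errors of a fixed small size.

Finally, we prove uncomputability for PAL-Sigmoid. The analytic gate has no exact reset, so this needs a different construction. It uses only rational data and applies at temperatures from the tuning grid of [1].

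Section II reviews related work and Section III fixes the notation. Section IV presents the constructions, Section V states the main results, and Section VI concludes. The proofs are in the Appendices.

## II. Related Work

One line of work analyzes gap-increasing operators. Bellemare et al. [2] introduced PAL and proved convergence of the state values for a family containing every operator studied here. Kozuno et al. [3] found the limit of AL. For the gated operators without persistence, [1] and [4] give gap bounds and sufficient conditions for convergence. Iwaki [6] studies advantage terms passed through nondecreasing bounding functions. Our constructions rely on the gated term being nonmonotone.

A second line concerns the complexity of iteration. Computing the action chosen by value iteration at a binary-encoded horizon is EXPTIME-complete [7], and Varonka and Watanabe [8] decide several cases of exact reachability for Bellman operators. In those problems, the limit itself is computable by linear programming.

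Undecidability is classical for general piecewise affine maps [9]–[11] and for saturated, sigmoidal, and spiking networks [12]–[14]. From this literature we take the ideas of storing a counter in an exponent and of computing on a shrinking scale. We also use Minsky's two-counter simulation [17]. Our clipped cells resemble the spiking models of [15] and [16], whose generic dynamics are asymptotically periodic.

In summary, the earlier universality results can choose their maps or signed weights. Here the update is prescribed, the couplings are discounted probabilities, and the threshold is tied to the smallest reward. To our knowledge, no optimality-preserving operator was previously known to have an action gap that cannot be approximated.

## III. Background

### A. Definition

Consider a finite MDP with discount factor $\gamma\in(0,1)$. Write $V(s)=\max_aQ(s,a)$ and $\mathcal TQ=r+\gamma PV$. The gates of [1] depend on the ratio $(Q-Q_l)/(V-Q_l)$, where $Q_l=R_{\min}/(1-\gamma)$. We shift the rewards so that $R_{\min}=Q_l=0$, and take $Q_0\ge0$. For $\alpha,\beta\in(0,1)$ and $\eta>0$, the gates are

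$$f(x)=\mathbb I[x\ge\beta]\qquad\text{and}\qquad f(x)=\frac1{1+\exp(-(x-\beta)/\eta)}.$$

They define PAL-clip and PAL-Sigmoid through [1, Eq. (9)]:

$$\mathcal T_fQ(s,a)=\max\Big\{\mathcal TQ(s,a)-\alpha\big(V(s)-Q(s,a)\big)f\Big(\tfrac{Q(s,a)}{V(s)}\Big),\ \ r(s,a)+\gamma\mathbb E_{s'}Q(s',a)\Big\}.\tag{1}$$

The advantage term is zero when $Q(s,a)=V(s)$. The first branch alone is ORAL, and $f\equiv1$ gives PAL. The second branch keeps the iterates nonnegative. Throughout,

$$\theta=1-\beta,\qquad \Delta=\alpha\theta/2,\qquad \phi(x)=\alpha xf(1-x).$$

For $Q_{k+1}=\mathcal T_fQ_k$, put $G_k=V_k-Q_k$ and $G^*=V^*-Q^*$. As in [1, Eq. (14)], the *action gap* of the iteration is $G=\liminf_kG_k$.

### B. Properties

*Property 1 ([2, Th. 1]):* If $\mathcal TQ-\alpha(V-Q)\le\mathcal T'Q\le\mathcal TQ$ for all $Q$, then the iterates of $\mathcal T'$ satisfy $V_k\to V^*$.

This applies to (1) and gives

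$$G_{k+1}=G^*+\min\{V_k\,\phi(G_k/V_k),\ \gamma\mathbb E_{s'}G_k(s',a)\}+o(1).\tag{2}$$

The minimum lies in $[0,\alpha G_k]$, so

$$G^*\le G\le G^*/(1-\alpha).\tag{3}$$

Let INF be the set of programs that halt on infinitely many inputs. It is $\Pi^0_2$-complete [18], and hence undecidable even with a halting oracle.

*Property 2 (Minsky's Simulation):* There is a two-counter machine $U$ with a marked instruction, and a constant $C_U$, such that the following hold when $U$ starts with counters $(2^e,0)$.

1) It runs forever and never decrements a zero counter.
2) It executes the marked instruction infinitely often if and only if $e\in\mathrm{INF}$.
3) In any interval during which a counter is positive, that counter holds each value for at most $C_U$ steps.

To obtain $U$, take a register machine that dovetails program $e$ on all inputs and marks each new halting input. Then apply the simulation of [17, Ch. 14], which encodes the registers as prime exponents. That simulation uses fixed loops that empty one counter into the other. Between zeros, a counter therefore rises and then falls, with bounded waiting at each value. This gives 3).

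## IV. Methods

### A. Motivation

The following elementary lemma shows that the gap is easy to describe for clipping alone, for persistence alone, and for a gentle gate (see Appendix A).

*Lemma 1:*

1) Under ORAL-clip, $G=G^*/(1-\alpha)$ wherever $G^*/(1-\alpha)<\theta V^*$, and $G=G^*$ wherever $G^*/(1-\alpha)>\theta V^*$.
2) Under PAL, or under PAL-Sigmoid with $|\phi'|\le1$ on $[0,1]$, $G_k$ converges to the unique solution of
$$G=\min\{H,\ G^*+\gamma\mathbb E_{s'}G(s',a)\}.\tag{4}$$
Here $H\ge0$ solves $H-V^*\phi(H/V^*)=G^*$, with $H=0$ if $V^*=0$.

The slope condition is a uniform version of the one in [1, Th. 3]. Equation (4) is a discounted optimal stopping problem, so its solution is computable. One might expect a similar description for steep gates. We now show what prevents it.

### B. Networks of Action Gaps

Put $\psi(u)=\phi(\theta+u)-\Delta$. A *network* consists of finitely many *cells*, with values $u_i\in[-\theta,\beta]$ that evolve by

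$$u_i(t)=\min\{\psi(u_i(t-1))-\delta_i,\ \ell_i(t)\},\qquad \ell_i(t)=b_i+\sum_jw_{ij}u_j(t-1).\tag{5}$$

We call $\ell_i$ the *input* of cell $i$. All parameters are rational, $w_{ij}\ge0$, and $W_i=\sum_jw_{ij}$.

*Lemma 2:* Suppose that for every $i$,

$$0\le\delta_i<\theta-\Delta,\qquad W_i<\gamma,\qquad W_i\theta-\Delta\le b_i\le(1-W_i)\beta.\tag{6}$$

Then there is a rational MDP with actions *stop* and *go*, and with $R_{\min}=0$, in which every trajectory of (5) is realized by (1) with

$$G_t(i,\mathrm{go})=\theta+u_i(t),\qquad G^*(i,\mathrm{go})=\theta-\Delta-\delta_i.$$

For the clipping gate, $Q_0=0$ gives $u_i(2)=-\Delta-\delta_i$.

The proof is in Appendix B.

### C. Computing With PAL-Clip

A clipped cell is reset whenever its value becomes positive. By supplying control at odd times and data at even times, we make this reset an exact switch (see Appendix C).

*Lemma 3:* Fix rational $\alpha,\beta,\gamma\in(0,1)$. There are positive rationals $c,\sigma,w$, with $w<1/12$, for which the following holds. Let $T\ge8$ be even. For $1\le i\le n$, let $p_i,q_i$ be rational affine functions of $y=(y_0,\dots,y_n)$ with nonnegative linear coefficients. Assume that the absolute values of the coefficients of each $q_i$, constant included, sum to at most $w^4$.

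Then one can construct a network with cells $L_0,\dots,L_n$ such that, from $Q_0=0$ and for all even $t\ge8$, cell $L_i$ has value $-c+\sigma y_i(t)$ at time $t$ and value $-c$ at time $t+1$, where

$$y_0(t+4)=(1-w^t)\,\mathbb I[t\le T],\qquad y_i(t+4)=\big(1+q_i(y(t))\big)\,\mathbb I[p_i(y(t))\le0]\quad(i\ge1).\tag{7}$$

### D. Computing With PAL-Sigmoid

For the Sigmoid gate, $\psi(0)=0$ and $\psi'(0)=-\lambda$, where

$$\lambda=\frac\alpha4\Big(\frac{1-\beta}\eta-2\Big).$$

Condition (6) permits any link weight below $\min\{\gamma,\alpha/2\}$. A chain of cells can therefore amplify small signals when

$$\lambda\cdot\min\{\gamma,\alpha/2\}>1.\tag{8}$$

In addition, a cell whose two branches tie at rest is an exact rectifier. These effects give the following component (see Appendix E). A *pulse* of size $y\ge0$ is the value $-y$ held for one step by a cell that is otherwise zero.

*Lemma 4:* Let rational $\alpha,\beta,\gamma,\eta$ satisfy (8). There is a constant $C$ such that, for arbitrarily small $d>0$, there is a rational network module with a fixed even delay and the following behavior. It reads simultaneous pulses of sizes $dY_j$, with $Y_j\in[0,1]$. Let $x,x'$ be prescribed nonnegative rational combinations of the $Y_j$, each with coefficient sum at most 8. The module emits one pulse of size $d\langle x,x'\rangle\in[0,d]$ and returns exactly to rest, where

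$$\begin{aligned}
\langle x,x'\rangle&=0&&\text{if }x\le x'-1/2,\\
\langle x,x'\rangle&=1&&\text{if }x\ge x'+3/2,\\
\langle x,0\rangle&=\min\{1,x\exp\xi\}&&\text{for some }|\xi|\le Cdx.
\end{aligned}\tag{9}$$

## V. Theoretical Analysis

### A. The Action Gap of PAL-Clip

*Theorem 1:* Fix rational $\alpha,\beta,\gamma,\epsilon\in(0,1)$. From a program $e$, one can compute a rational two-action MDP and a pair $(s,a)$ with $G^*(s,a)>0$. The number of states does not depend on $e$, and PAL-clip started from $Q_0=0$ behaves as follows.

1) If $e\in\mathrm{INF}$, then $Q_k(s,a)$ does not converge and $G(s,a)=G^*(s,a)$.
2) If $e\notin\mathrm{INF}$, then $Q_k(s,a)$ converges and $G(s,a)\ge(1-\epsilon)\,G^*(s,a)/(1-\alpha)$.

*Corollary 1:* For PAL-clip on rational MDPs with $Q_0=0$, deciding whether $G(s,a)=G^*(s,a)$ is $\Pi^0_2$-complete. For any $F<1/(1-\alpha)$, no algorithm can always output a rational $g$ with $g\le G(s,a)\le Fg$, even with a halting oracle.

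By (3), the choice $g=G^*(s,a)$ achieves $F=1/(1-\alpha)$ in polynomial time. The threshold in Corollary 1 is therefore exact.

Theorem 1 stores counters in arbitrarily small differences. The next result needs only fixed accuracy.

*Theorem 2:* Fix the same parameters and a language in PSPACE. There is $\nu>0$ and a polynomial-time map from words to two-action MDPs with a pair $(s,a)$, $G^*(s,a)>0$, with the following property. Every sequence with $Q_0=0$ and $\|Q_{k+1}-\mathcal T_fQ_k\|_\infty\le\nu$, for the clipping gate, satisfies

$$G(s,a)\le(1+\epsilon)\,G^*(s,a)$$

if the word is in the language, and $G(s,a)\ge(1-\epsilon)\,G^*(s,a)/(1-\alpha)$ otherwise.

Where a perturbed table has $V\le0$, the gate may take any value in $[0,1]$. These three results are proved in Appendix D.

### B. The Action Gap of PAL-Sigmoid

*Theorem 3:* Let rational $\alpha,\beta,\gamma\in(0,1)$ and $\eta>0$ satisfy (8). There are a fixed rational two-action MDP, a pair $(s,a)$, a number $d>0$, and a computable sequence of rational tables $Q^{(e)}$ that differ in only one entry, such that PAL-Sigmoid started from $Q^{(e)}$ behaves as follows.

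1) If $e\in\mathrm{INF}$, then $Q_k(s,a)$ does not converge and $G(s,a)=\theta-d$.
2) If $e\notin\mathrm{INF}$, then $Q_k(s,a)$ converges and $G(s,a)=\theta$.

Thus convergence is undecidable, and the gap cannot be computed to within $d/3$ (see Appendix F).

*Remark 1:* The experiments of [1] use $\alpha=0.9$, $\beta\in\{0.5,0.6,0.7,0.8\}$, and $1/\eta\in\{20,25,30\}$. For $\gamma\ge0.45$, condition (8) reads $\theta/\eta>2+8/\alpha^2\approx11.88$. Theorem 3 therefore applies to $(\beta,1/\eta)=(0.5,25)$, $(0.5,30)$, and $(0.6,30)$. In contrast, Lemma 1 applies to $(0.8,20)$ and $(0.8,25)$, as checked in Appendix A. The published grid thus contains both computable and uncomputable settings.

## VI. Conclusion

Combining the Occam's Razor gate with persistence makes a tabular value update computationally universal. For PAL-clip, the factor $1/(1-\alpha)$ separates polynomial-time approximation of the action gap from uncomputability. Uncomputability also survives smoothing at published temperatures.

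These are worst-case results about the gap. In our MDPs, the state values are exact and the greedy policy is optimal from the first iteration. We leave open the Sigmoid parameters between the condition of Lemma 1 and condition (8), which include the other seven published settings.

## Appendix A: Proof of Lemma 1

*Proof:* 1) Property 1 gives $G_{k+1}=G^*+\alpha G_k\mathbb I[G_k\le\theta V_k]+o(1)$. Hence $\limsup G_k\le G^*/(1-\alpha)$, and $G_k$ converges to this bound if the indicator is eventually 1. In the first case it is eventually 1. In the second case it cannot be, so $G_{k+1}=G^*+o(1)$ along a subsequence.

2) On the box $0\le G\le V^*$, let

$$\mathcal F(G)=G^*+\min\{V^*\phi(G/V^*),\ \gamma\mathbb E_{s'}G(s',a)\}.$$

By analyticity, $|\phi'|<1$ except at finitely many points of $[0,1]$. Thus $\mathcal F$ strictly decreases the sup-norm distance between distinct points. By (2) and continuity, the compact set $\Omega$ of limit points of $(G_k)$ satisfies $\mathcal F(\Omega)=\Omega$. If its diameter were positive, a pair attaining it would have preimages farther apart. So $G_k$ converges to a fixed point of $\mathcal F$.

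The function $x-\phi(x)=x(1-\alpha f(1-x))$ is strictly increasing for $x\ge0$. Hence $G-V^*\phi(G/V^*)-G^*$ has the sign of $G-H$, and the fixed point equation is equivalent to (4). The right side of (4) is a $\gamma$-contraction. ■

For Remark 1, put $b=\theta/\eta$, $v=x/\eta-b$, and $f=1/(1+\exp v)$. Then $\phi'/\alpha=f-(b+v)f(1-f)\le1$. Since $f(1-f)\le1/(4+v^2)$,

$$-\phi'/\alpha=f(b-1-bf)+vf(1-f)\le\frac{(b-1)^2}{4b}+\frac14.$$

For $b\in\{4,5\}$, this is at most $1.05<1/0.9$.

## Appendix B: Proof of Lemma 2

*Proof:* The states are the cells $i$, one exit state $i'$ per cell, and an absorbing state $\bot$ with zero rewards.

- At $i$, *stop* pays 1 and leads to $\bot$.
- At $i$, *go* pays 0. It leads to cell $j$ with probability $w_{ij}/\gamma$, and otherwise to $i'$.
- At $i'$, both actions lead to $\bot$. Here *go* pays $A_i$ and *stop* pays $B_i$, where

$$(\gamma-W_i)A_i=(1-W_i)\beta-b_i,\qquad(\gamma-W_i)B_i=\beta+\Delta+\delta_i-W_i.$$

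Condition (6) gives $0\le A_i\le B_i$.

Consider a table with $Q(i,\mathrm{go})=\beta-u_i\in[0,1]$ and all other entries equal to their rewards. Those other entries are fixed by (1). Also $V(i)=1$ and $V(i')=B_i$, so

$$\mathcal TQ(i,\mathrm{go})=\beta+\Delta+\delta_i<1.$$

This identifies $V^*$ and $G^*$. The two branches of (1) at $(i,\mathrm{go})$ equal

$$\beta-(\psi(u_i)-\delta_i)\qquad\text{and}\qquad\beta-b_i-\sum_jw_{ij}u_j.$$

Their maximum lies in $[0,1]$ and yields (5).

Finally, $Q_0=0$ gives $Q_1=r$, which is such a table with $u_i=\beta$. For the clipping gate, $\psi(\beta)=-\Delta\le b_i+W_i\beta$, so $u_i(2)=-\Delta-\delta_i$. ■

*Periodic biases.* Both constructions use two clock cells of period 2 in opposite phases.

- For the clipping gate, $\psi(u)=\Delta+\alpha u$ for $u\le0$, and $\psi(u)=-\Delta$ for $u>0$. A cell with $\delta_i=0$ and constant input $c_0=\min\{\beta,(1-\alpha)\Delta\}$ alternates between $-\Delta$ and $c_0$. A second cell with $\delta_i=0$ takes a small positive multiple of $u_{\rm clock}-2c_0$ as input. It follows this input and supplies the opposite phase from time 3.
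- For the Sigmoid gate under (8), choose a small rational $\delta_0>0$ with $\psi(-\delta_0)>\delta_0$. A cell with $\delta_i=\delta_0$ and input 0 alternates between 0 and $-\delta_0$. We initialize two copies in opposite phases.

Fix a positive rational $\kappa<\min\{\gamma,\alpha/2\}$. Any 2-periodic rational sequence bounded by $\mu$ is a constant plus a nonnegative multiple of one clock, with both coefficients $O(\mu)$. The constraints on $W_i$ and $b_i$ in (6) are strict when $W_i\le\kappa$ and $b_i=0$. Therefore, for some $\mu\in(0,\beta]$, every cell may have total weight at most $\kappa$ and any 2-periodic rational bias bounded by $\mu$. In the clipped case these biases are in effect from time 4.

We assign each cell a 2-periodic *reference*, and call its value minus its reference its *signal*. We specify each input as a 2-periodic *base* plus a weighted sum of signals. The references are absorbed into the biases.

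## Appendix C: Proof of Lemma 3

*Proof:* Choose a rational $c>0$ with $3c\le\min\{\mu,(1-\alpha)\Delta\}$. Put $w=\min\{c,\kappa\}/4$ and $\sigma=w^2(\Delta-c)$. Write $p_i=\bar p_i+\sum_jp_{ij}y_j$, and similarly for $q_i$. Choose a rational $\tau>0$ with $\tau(|\bar p_i|+\sum_jp_{ij}/\sigma)\le w$ for all $i$.

Each variable $i\ge1$ uses four cells, all with $\delta=0$. Pairs in the table give the values at (even, odd) times.

| Cell | Reference | Base | Weights |
|---|---|---|---|
| $R_i$ | $-c$ | $(-c,\ -c+(\Delta-c)\bar q_i/w)$ | $q_{ij}/w^3$ on $L_j$ |
| $M_i$ | $-\Delta$ | $(-c,\ \tau\bar p_i)$ | $w$ on $R_i$, and $\tau p_{ij}/\sigma$ on $L_j$ |
| $S_i$ | $(-\Delta,\ c)$ | $(-c,\ c)$ | $w$ on $M_i$ |
| $L_i$ | $-c$ | $-c$ | $w$ on $S_i$ |

Signals have magnitude at most 1, so all biases and inputs are bounded by $3c$. Every cell stays at or above $-\Delta$, and $\psi\ge(1-\alpha)\Delta$ on $[-\Delta,0]$. For $t\ge4$, equation (5) therefore reads

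$$u(t)=\begin{cases}-\Delta,&u(t-1)>0,\\ \ell(t),&u(t-1)\le0.\end{cases}\tag{10}$$

Whatever the signals are, the following signs hold with margin $c/2$:

- The inputs of $R_i$ and $L_i$ are negative.
- The input of $M_i$ is negative at even times.
- The input of $S_i$ is negative at even times and positive at odd times.

It follows that $S_i$ has zero signal at even times from 6, $L_i$ at odd times from 7, and $R_i$ at even times from 8.

Let $t\ge8$ be even, and define $y_j(t)$ as the signal of $L_j$ divided by $\sigma$. Cell $M_i$ is negative at time $t$, so its value at $t+1$ is $\tau p_i(y(t))$. The signal of $R_i$ at $t+1$ is $(\Delta-c)q_i(y(t))/w$. By (10), the signal of $M_i$ at $t+2$ is

$$(\Delta-c)\big(1+q_i(y(t))\big)\,\mathbb I[p_i(y(t))\le0].$$

Cells $S_i$ and $L_i$ each multiply it by $w$, which gives (7) for $i\ge1$.

For $y_0$, give $R_0$ reference and base $-c$, and weight $w$ on itself. Its signal at time $t\ge2$ is $-(\Delta-c)w^{t-2}$. Give $M_0$ reference $-\Delta$, base $(-c,(\Delta-c)w^T)$, and only the weight $w$ on $R_0$. For even $t$, its value at $t+1$ is $(\Delta-c)(w^T-w^{t-1})$. Its signal at $t+2$ is therefore $(\Delta-c)(1-w^t)\mathbb I[t\le T]$. Cells $S_0$ and $L_0$ are as in the table. ■

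## Appendix D: Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1:* Put $\rho=w^4/12$. In (7), store a bit $z$ as $y=z$ and a number $x$ as $y=1+x$. A *stage* consists of two applications of (7). It can perform the following operations in parallel.

- *OR or copy of bits:* apply $\mathbb I[\sum y-1/2\le0]$ twice.
- *NOR:* form $v=1+\rho(z_1+z_2)$, and then $\mathbb I[v-1-\rho/2\le0]$.
- *Test $x\le0$:* form $v=1+\rho x$, and then $\mathbb I[v-1\le0]$.
- *Masked sum of at most three numbers:* form $s_j=(1+\rho x_j)\mathbb I[z_j\le0]$ and $v_j=1+\rho z_j$, and then
$$1+\rho\sum_j(\rho s_j+v_j-1-\rho)=1+\rho^3\sum_jx_j(1-z_j).$$

An $x_j$ may also be a rational constant in $[-1,1]$. All these maps meet the coefficient conditions of Lemma 3.

*Simulation.* Encode the current instruction of $U$ by bits. Encode the counters $n_1,n_2$ by the four numbers $(n_1\omega,n_2\omega,\omega,-\omega)$, where $\omega>0$ is arbitrary. A fixed number $D$ of stages tests both counters, computes the next instruction, and adds $\omega$ or $-\omega$ under the appropriate masks. Every number passes through one masked sum per stage. The output thus encodes the next configuration, with $\omega$ replaced by $\rho^{3D}\omega$. We feed the output back to the input.

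*Initialization.* The first stage copies all bits and converts $y_0$ into a start bit. Its bit outputs are in $\{0,1\}$ whatever its inputs are. If the start bit is 1, the later stages mask the computed numbers and output the initial instruction with $(1,0,2^{-e},-2^{-e})$.

A pass takes $8D$ iterations, so each even residue modulo $8D$ carries a separate copy of the computation. Take $T=8D+8$. From time 12, every copy first makes a pass with start bit 1. Once its start bit becomes 0, it stays 0. Each copy therefore runs $U$ from $(2^e,0)$. The *flag* bit, which indicates the marked instruction, equals 1 infinitely often if and only if $e\in\mathrm{INF}$.

*Readout.* Choose rationals $0<\zeta\le\Delta$ and $0<\zeta'\le\min\{\zeta,w\sigma\}/2$. Add a cell $s$ with $\delta_s=\Delta-\zeta$, base $-\zeta'$, and weight $2\zeta'/\sigma$ on the flag cell. Let $a=\mathrm{go}$. Then $G^*(s,a)=(1-\alpha)\theta+\zeta$. Eventually, the input of $s$ is $\zeta'$ after a flag and $-\zeta'$ otherwise, and

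$$u(t)=\begin{cases}\zeta-\alpha\theta,&u(t-1)>0,\\ \min\{\zeta+\alpha u(t-1),\ \ell(t)\},&u(t-1)\le0.\end{cases}$$

For $u\le0$ we have $\zeta+\alpha u\ge u+\zeta$. So if $u$ stays nonpositive, it reaches $[-\zeta',0]$ in finite time and then follows its input.

With infinitely many flags, $u$ must therefore be positive infinitely often. Each such time, the gap exceeds $\theta$ and then resets to $G^*(s,a)<\theta$. Together with (3), this proves 1). With finitely many flags, the gap is eventually $\theta-\zeta'$. This proves 2) for small $\zeta$. Only the constants $\pm2^{-e}$ depend on $e$, so the number of states is fixed. ■

*Proof of Corollary 1:* Theorem 1 gives $\Pi^0_2$-hardness. By (3), $G=G^*$ holds at $(s,a)$ exactly when for every $j\ge1$ there is $k\ge j$ with $G_k<G^*+1/j$. These quantities are computable rationals, so the condition is $\Pi^0_2$. Now choose $\epsilon$ with $(1-\epsilon)/(1-\alpha)>F$. On the instances of Theorem 1, an output $g$ would satisfy $g\le G^*(s,a)$ if and only if $e\in\mathrm{INF}$. ■

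*Proof of Theorem 2:* Take a deterministic polynomial-space Turing machine for the language that ends by remaining on its first tape cell in an accepting or rejecting state. One step is computed by a polynomial-size circuit of constant depth and fan-in two. Use this circuit in the previous construction, with the accepting state as the flag and $\epsilon/2$ in place of $\epsilon$. Only OR and NOR stages occur. The constants $c,w,\tau,T,\zeta,\zeta'$ do not depend on the word.

Each entry other than the $(i,\mathrm{go})$ has an exact update between $r+\gamma Q(\bot,a)$ and $r+\gamma V(\bot)$. It therefore stays within $\nu/(1-\gamma)$ of its reward. By induction, $V(i)=1+O(\nu)$ for small $\nu$. Thus (5) and the values at time 2 hold up to $O(\nu)$, with the clipping threshold displaced by $O(\nu)$. The implied constants do not depend on the word.

The clocks, the sign conditions after (10), and the test in $M_0$ have fixed positive margins. The error in $R_0$ remains $O(\nu)$ because $w<1$. Hence (7) holds with $O(\nu)$ errors in its tests and outputs. Each Boolean stage outputs a value within $O(\nu)$ of a bit, whatever its inputs are. Its thresholds lie midway between the valid levels, so inputs close to bits give the correct output, and errors do not accumulate.

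For small $\nu$, the flag sequence is therefore eventually the intended one. The readout still has drift at least $\zeta-O(\nu)$ and inputs $\pm\zeta'+O(\nu)$. Its gap is $G^*+O(\nu)$ on acceptance and $\theta-\zeta'+O(\nu)$ on rejection. ■

## Appendix E: Proof of Lemma 4

*Proof:* By (8), we can choose $\kappa$ in Appendix B with $\kappa\lambda>1$. We work near 0, where $\psi$ is strictly decreasing. Fix a small rational $\delta\in(0,\mu/2]$ with $\psi(-\delta)>\delta$. The *input signal* of a cell is its input minus its base. We use three kinds of cell.

1) A *rectifier* has $\delta_i=0$, with base and reference 0. Suppose its input is zero except for two consecutive small values $v,v'$, with $v'\le0$. Since $\psi(u)\ge0$ for small $u\le0$, its successive values are exactly $\min\{v,0\}$, $v'$, and 0.

2) An *inverter* has $\delta_i=\delta$ and base 0. Its reference is 0 at odd times and $-\delta$ at even times. Both minima in (5) are strict along this reference. A small input signal $v$ at an odd time therefore produces the signals $v$ and then $\psi(v)$. Small input signals at even times have no effect.

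3) A *limiter* is an inverter whose base at even times is $m-\delta$, for a rational $m\in(0,\delta]$. Its signal at an even time is $\min\{\psi(v),m+v'\}$, where $v'$ is the input signal at that time.

Links below have weight $\kappa$ unless stated otherwise. At an odd time $t$, the module receives two small input signals $-y$ and $-z$, with $y,z\ge0$.

*Subtraction.* Pass $-y$ through three rectifiers, obtaining $-\kappa^2y$ at time $t+2$. Pass $-z$ through two inverters, obtaining $\kappa\psi(-z)$ at $t+2$ and a nonpositive signal at $t+3$. Feed these two paths to a rectifier, with weights $\kappa/2$ and $\kappa^2/(2\lambda)$. At time $t+3$ its value is $-\kappa^3v/2$, where

$$v=\big(y-\psi(-z)/\lambda\big)^+.$$

It is nonpositive at $t+4$ and zero afterward.

*Amplification.* Continue through $2N$ inverters, with $N\ge2$, and then two rectifiers. The first inverter reads the value from time $t+3$ and ignores the one from $t+4$. Each inverter applies the map $J(u)=\psi(\kappa u)$. The last inverter emits a nonnegative signal followed by a nonpositive one, and the next rectifier removes the former. The result is a single pulse of size

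$$h(v)=-\kappa^2J^{2N}(-\kappa^3v/2).$$

Near 0, $h$ is smooth and increasing, with $h(0)=0$ and rational derivative $K=h'(0)=\kappa^5(\kappa\lambda)^{2N}/2$. Choose $N$ so that $K\ge8/\kappa$.

*Saturation.* Replace inverter $2N-1$ by a limiter. Its input signal is nonnegative at the even time before it reads the pulse, and zero at the even time after. Its only effect is thus to cap its positive output at $m$. By monotonicity, the final pulse has size $\min\{h(v),d\}$, where $d=-\kappa^2\psi(\kappa m)$. This tends to 0 with $m$.

The output acts on the next module at time $t+4N+6$, so the delay is even. Each cell leaves its reference for at most two consecutive steps.

Finally, divide the coefficients of $x$ and $x'$ by $K$ to obtain the incoming weights. Each family sums to at most $\kappa$, and $y=dx/K$, $z=dx'/K$. All signals are $O(d)$, so the smallness assumptions hold for small $m$. Uniformly for $x,x'\in[0,8]$,

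$$Kv/d=\big(x-x'(1+O(d))\big)^+,\qquad h(v)=Kv\,(1+O(v)).$$

These estimates give (9). ■

## Appendix F: Proof of Theorem 3

*Proof:* Arrange modules in a ring of $D$ layers, where one trip performs one step of $U$. The depth $D$ will not depend on $d$. A module with zero inputs emits zero, so a single wave of pulses travels around the ring. It carries a bit equal to 1, which supplies constants.

By (9), $\langle2z_1+2z_2,0\rangle$ is exactly OR, and $\langle2,4z\rangle$ is exactly NOT. The finite control can therefore be computed exactly.

Represent a counter value $n$ by $Y=4^{-n}\exp\xi\le1$, with $|\xi|\le1/10$. Then $Y>0.9$ if $n=0$, and $Y<0.28$ otherwise. Each trip performs the following operations in order. Other bits are copied by $\langle2z,0\rangle$, and waiting counters by $\langle Y,0\rangle$.

1) Copy all variables.
2) Compute $Z=\langle4Y,2\rangle$, which equals $\mathbb I[n=0]$.
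3) Replace $Y$ by $\langle Y+2Z,0\rangle$. If $n=0$, this resets $\xi$ to exactly 0.
4) Compute the next instruction and, for each counter, bits $z_+,z_0,z_-$. Exactly one is zero, and it selects increment, hold, or decrement.
5) Form $Y_\star=\langle Y,2z_\star\rangle$ for $\star\in\{+,0,-\}$. The two unselected copies are exactly zero.
6) Replace $Y$ by $\langle Y_+/4+Y_0+4Y_-,\,0\rangle$.

It remains to keep $|\xi|\le1/10$ forever. While this bound holds, (9) shows that a layer whose output represents $n$ increases $|\xi|$ by at most $2Cd\,4^{-n}$. Saturation occurs only for $n=0$, where it moves $\xi$ to zero. A trip that starts with value $n$ represents only values at least $n-1$. By Property 2, the total increase between resets is therefore at most

$$8CDd\Big(1+C_U\sum_{n\ge1}4^{-n}\Big).$$

This bound does not depend on $e$ or on the length of the run. Fix $d$ so that it is at most $1/20$. This fixes the MDP.

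Choose a rational $d'$ with $d\exp(-1/20)\le d'\le d$. At time 0, start the clocks and put every other cell at its reference, except the output cells of the last layer. Give these the pulses $d'z$ for the initial bits, and $d'4^{-2^e}$ and $d'$ for the two counters. Lemma 2 turns this state into a rational table $Q^{(e)}$, in which only one entry depends on $e$.

The first layer makes all bits exact, and initially $|\xi|\le1/20$. By induction, the ring simulates $U$ forever. Let $s$ be the output cell of the flag bit, and let $a=\mathrm{go}$. For $k\ge1$, $G_k(s,a)$ equals $\theta-d$ when this cell reports the marked instruction, and equals $\theta$ at all other times. Since $V_k(s)=1$, Property 2 gives both claims. ■
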